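# Online Market Making with Informed Takers: The Order Book Is as Good as Full Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online market making under the order book feedback of Maran and Restelli (2026), where the taker's valuation is seen only in rounds without a trade. For i.i.d. valuations and adversarial market prices, they obtained regret $\widetilde O(T^{2/3})$, which Vischi, Stradi and Marchesi (2026) improved to $O(\sqrt T\log(T/\delta))$ with probability $1-\delta$. We determine the exact order: $\Theta(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$, and $\Theta(\sqrt T)$ in expectation. Our upper bound holds in a harder model, where the adversary sees the current valuation before setting the market price. With bandit feedback, regret in this model is linear. The same algorithm handles adversarial valuations. Its expected regret is $O(\sqrt{T\log (2L)})$ if their conditional c.d.f.s are $L$-Lipschitz, and $O(\sqrt{T\log (2K)})$ if they lie on a grid of mesh $1/K$. We match all these rates by lower bounds that hold under full feedback.

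## 1 Introduction

A market maker posts a bid and an ask, and trades with any taker who accepts one of them. Its classical risk is adverse selection: takers may know something about the future price, and sell just before it falls (Glosten and Milgrom, 1985).

Cesa-Bianchi et al. (2025) cast this problem as regret minimization. In their bandit model, the maker sees the market price $M_t$ and the direction of the trade, but never the taker's valuation $V_t$. The minimax regret is of order $T^{2/3}$ when valuations and prices are i.i.d. and independent of each other. It becomes linear when the two may be correlated.

Maran and Restelli (2026) proposed a model of the order book in which $V_t$ is revealed whenever it falls inside the spread. For i.i.d. valuations, they proved regret $O(\sqrt{T\log(T/\delta)})$ against independent or mean-reverting prices, and expected regret $O(T^{2/3}\log^{1/3}T)$ against oblivious prices. Vischi et al. (2026) then obtained $O(\sqrt T\log(T/\delta))$ against adaptive prices. They also showed that regret is linear when valuations are unrestricted as well.

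These results leave the exact rate open, even for a constant price. They also evaluate a quote by averaging over $V_t$ with $M_t$ held fixed, which leaves out adverse selection. Finally, their upper bounds all need a fixed valuation distribution.

### 1.1 Original contribution

We address the three points with one algorithm, Two-Speed Chaining (TSC).

1. **Stochastic valuations.** Let the valuations be i.i.d. from any unknown distribution, and let $M_t$ depend arbitrarily on the past *and on $V_t$*. TSC has regret $O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$, and $O(\sqrt T)$ in expectation (Theorem 1). This improves the order of all three guarantees of Maran and Restelli, and that of Vischi et al. (Corollary 2).
2. **Adversarial valuations.** The valuations may be chosen adaptively too, if they have $L$-Lipschitz conditional c.d.f.s or lie on a grid of mesh $1/K$. The regret is then $O(\sqrt{T\log(L/\delta)})$ or $O(\sqrt{T\log(K/\delta)})$, respectively (Theorem 3).
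3. **Lower bounds.** The dependence on $T$, $L$ and $K$ is optimal, and so is the dependence on $\delta$ in Theorem 1. This holds even for a learner that always sees $V_t$ (Theorems 4 and 5).

In each of these environments, therefore, seeing only the order book costs at most a universal constant factor compared with seeing everything.

## 2 Setting

In round $t=1,\dots,T$, the learner posts quotes $0\le B_t<A_t\le1$. It receives $r_t(B_t,A_t)$, where $r_t(b,a):=r(b,a;V_t,M_t)$ and
$$r(b,a;v,m):=\mathbf 1(v\le b)(m-b)+\mathbf 1(a\le v)(a-m).$$
Let $\mathcal F_{t-1}$ contain everything that happened before round $t$, including hidden valuations and all random draws. We write $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, and $\nu_t$ for the conditional law of $V_t$ given $\mathcal F_{t-1}$.

**Assumption 1 (Simultaneous moves).** The pair $(V_t,M_t)\in[0,1]^2$ has an arbitrary conditional law given $\mathcal F_{t-1}$. The random seed used by the learner in round $t$ is independent of $(\mathcal F_{t-1},V_t,M_t)$.

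**Assumption 2 (Order book access).** After round $t$, the learner sees $M_t$ and whether it bought, sold or did not trade. If $B_t<V_t<A_t$, it also sees $V_t$.

We bound the realized regret
$$\widehat R_T:=\sup_{b,a\in[0,1]}\sum_{t=1}^T\big(r_t(b,a)-r_t(B_t,A_t)\big)\le 2T.$$
When the valuations have a fixed c.d.f. $F$, the earlier papers use instead
$$R_T:=\sup_{b,a\in[0,1]}\sum_{t=1}^T\big(J_t(b,a)-J_t(B_t,A_t)\big),\qquad J_t(b,a):=\int r(b,a;v,M_t)\,dF(v).$$
This is appropriate for *uninformed takers*, meaning that $M_t$ and $V_t$ are independent given $\mathcal F_{t-1}$. We bound $R_T$ too in that case.

Prices cannot be allowed to depend on the current quotes. Take $V_t=1/2$, with $M_t=0$ when the learner buys and $M_t=1$ otherwise. A learner that buys $n$ times earns at most $-n/2$. The pairs $(0,1)$ and $(1/2,1)$ earn $(T-2n)/4$ on average, so $\widehat R_T\ge T/4$.

Logarithms are natural, and $c,C>0$ denote universal constants that may change from line to line.

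## 3 Stochastic Valuations and Informed Takers

**Assumption 3 (Stochastic valuations).** There is an unknown law $\nu$, with c.d.f. $F$, such that $\nu_t=\nu$ for all $t$.

The law $\nu$ may have atoms, and nothing is assumed about $M_t$ given $V_t$. Estimating $F$ is thus no longer enough. A fixed grid of quotes is not enough either, since all the profit may lie between two grid points.

We grow a tree of intervals from the observed valuations and run a small experts algorithm at each node. The children of a deep node have nearly equal rewards unless $V_t$ falls inside that node, which is rare. The regret therefore decays geometrically with the depth.

The main obstacle is censoring. Quotes in the tails of the learner's distribution are seldom evaluated, and the usual bonus for their variance costs a factor $\log T$. To avoid this, each node has two learning rates. It starts with the fast one. It switches to the slow one once it has collected enough bonus to pay for the slower learning, and from then on it needs almost no variance bonus. At depth $k$, this replaces $\log T$ by $O(k+1)$, which the geometric decay absorbs.

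### 3.1 Algorithm

TSC takes as input $T$, $\delta\in(0,1/2]$ and an integer $K\ge1$. In this section $K=1$, and larger values are used in Section 4. Set
$$\lambda:=4\log(10K/\delta),\qquad \kappa:=10^{-5},\qquad \eta_*:=\sqrt{\lambda/T}.$$
We assume $\lambda\le T$, as otherwise our bounds hold for any play. For $k\ge0$, set
$$\epsilon_k:=K^{-1/2}(3/4)^k,\qquad D_k:=K3^k,\qquad \Lambda_k:=(k+1)\lambda,$$
$$\eta_k:=\min\Big\{1,\sqrt{\tfrac{\Lambda_k}{T\epsilon_k}}\Big\},\qquad N_k:=\Big\lceil\frac{16\max\{\Lambda_k,\log T\}}{\epsilon_k}\Big\rceil,\qquad H_k:=\frac{3D_k\Lambda_k}{\kappa\eta_k}.$$

**The tree.** All nodes other than the root $\circ$ are open intervals $I=(I^-,I^+)$, called *cells*. We write $I^\uparrow$ for the parent of $I$. The children of the root are the $K$ cells $((j-1)/K,j/K)$. They have depth $0$ and are the initial leaves.

A leaf $x$ is *covered* in round $t$ if $x\subseteq(B_t,A_t)$. If also $V_t\in x$, the leaf records $V_t$. After a leaf of depth $k$ has been covered $N_k$ times, it is cut at its midpoint. If it has recorded $n\ge1$ valuations, it is also cut at the $\lceil n/2\rceil$-th smallest. The two or three resulting open intervals become its children. There are thus at most $D_k$ cells of depth $k$, each of length at most $\epsilon_k$. Leaves are ordered from left to right.

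**The quotes.** Two subroutines, the *bidder* and the *asker*, share the tree. They independently draw leaves $X_t$ and $Y_t$, and the learner posts
$$B_t=\min\{X_t^-,Y_t^-\},\qquad A_t=\max\{X_t^+,Y_t^+\}.\tag{1}$$
We describe the bidder. The asker is its mirror image: all prices and valuations are reflected by $z\mapsto1-z$, and $X_t,Y_t$ exchange roles.

Each cell $I$ of depth $k$ has a weight $W_t(I)$, initially $1$. It is either *fast*, with rate $\alpha_t(I)=\eta_k$, or *slow*, with rate $\alpha_t(I)=\eta_k/D_k$. It starts fast. To draw $X_t$, the bidder picks a cell of depth $0$ with probability proportional to $W_t$. It then descends to a leaf, picking each child with probability proportional to $\alpha_tW_t$.

Let $p_t$ be the law of $X_t$, and $p_t(I)$ the probability that $X_t\subseteq I$. For a function $f$ on the current leaves, let $f[I]$ be its $p_t$-average over the leaves in $I$, and $f[\circ]$ its overall average. Write
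$$\Delta_If:=f[I]-f[I^\uparrow].$$

**The estimates.** Put $c_t(x):=x^-$ for $x\le Y_t$ and $c_t(x):=x^+$ for $x>Y_t$. The gain of leaf $x$ is
$$g_t(x):=(M_t-c_t(x))\cdot\begin{cases}\mathbf 1(V_t\le x^-)&x\le Y_t,\\ \mathbf 1(V_t<x^+)&x>Y_t.\end{cases}$$
We decompose $g_t=g^0_t+u_t$ and define a set of leaves $S_t$ as follows.

| Case | $S_t$ | $g_t^0$ | $u_t$ |
|---|---|---|---|
| $V_t\le Y_t^-$ | $\{x:x^-<V_t\}$ | $M_t-c_t$ | $-(M_t-c_t)\mathbf 1_{S_t}$ |
| $V_t\in Y_t$ | all leaves | $g_t$ | $0$ |
| $V_t\ge Y_t^+$ | $\{x:x^+>V_t\}$ | $0$ | $(M_t-c_t)\mathbf 1_{S_t}$ |

Since $Y_t$ lies inside the spread, the learner always knows which case holds, and hence knows $g^0_t$. It sees $V_t$ exactly when $X_t\in S_t$, and then it knows $u_t$ and $\pi_t:=p_t(S_t)$. So for any $\eta\in(0,1]$ it can compute
$$\widehat g_t^{\,\eta}:=g_t^0+\frac{\mathbf 1(X_t\in S_t,\ \pi_t\ge\eta)}{\pi_t}\,u_t\qquad(0/0:=0).$$

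**The bonus.** The following quantities measure how far a cell lies in the tails of $p_t$:
$$q_t(I):=\min\big\{p_t(\{x:x^-<I^+\}),\ p_t(\{x:x^+>I^-\})\big\},\qquad \tau_t^\eta(x):=\mathbf 1(q_t(x)<\eta).$$
For a cell $I$ of depth $k$, define
$$\sigma_t(I):=\frac{\epsilon_k\,\alpha_t(I)}{\max\{q_t(I),\eta_k\}},\qquad s_t(I):=\sigma_t(I)+\epsilon_k\big(\tau_t^{\eta_k}[I]+\tau_t^{\eta_k}[I^\uparrow]\big).$$
The first term of $s_t$ accounts for variance and the second for truncation bias. A leaf receives the bonus
$$h_t(x):=7\sum_{\text{cells }I\supseteq x}s_t(I).$$

> **Algorithm 1: Two-Speed Chaining (TSC)**
>
> *Warm-up.* While some leaf has a depth $k$ with $\Lambda_k<\log T$, post $(0,1)$ and update only the tree.
>
> *In each remaining round $t$:*
> 1. Draw $X_t,Y_t$ and post the quotes (1).
> 2. For each cell $I$ of depth $0$, set $W_{t+1}(I)=W_t(I)\big/\big(1-\kappa\eta_*\Delta_I(\widehat g_t^{\,\eta_*}+\tau_t^{\eta_*}+h_t)\big)$.
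> 3. For each cell $I$ of depth $k\ge1$, set $W_{t+1}(I)=W_t(I)\big(1+\kappa\alpha_t(I)\Delta_I(\widehat g_t^{\,\eta_k}+h_t)\big)$.
> 4. Each fast cell $I$ of depth $k$ whose values $\sigma(I)$ now sum to at least $H_k$ becomes slow for good. If $k\ge1$, its weight is reset to $1$.
> 5. Perform steps 2–4 for the asker, then update the tree.

**Theorem 1.** *Under Assumptions 1, 2 and 3, TSC with $K=1$ satisfies, with probability at least $1-\delta$,*
$$\widehat R_T\le C\sqrt{T\log(1/\delta)}.$$
*When run with $\delta=1/2$, it satisfies $\mathbb E[\widehat R_T]\le C\sqrt T$.*

No logarithm is lost in passing to the regret used in earlier work.

**Corollary 2.** *If in addition the takers are uninformed, then $R_T\le C\sqrt{T\log(1/\delta)}$ with probability at least $1-2\delta$. With $\delta=1/2$, $\mathbb E[R_T]\le C\sqrt T$.*

The corollary covers independent, mean-reverting, oblivious and adaptive prices at once.

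**Computational complexity.** A cell of depth $k+1$ can exist only if $N_k\le T$. The size of the tree and the work per round are therefore polynomial in $T$ and $K$. TSC is slower than the algorithms of Maran and Restelli, and its constants are large. We have not optimized either.

## 4 Adversarial Valuations

The proof of Theorem 1 uses Assumption 3 only to show that a cell of depth $k$ has mass at most $\epsilon_k$. Some restriction on the valuations is necessary, by the linear lower bound of Vischi et al. (2026). Each of the following suffices.

**Assumption 4 (Smoothed valuations).** For a known $L\ge1$, almost surely $\nu_t(I)\le L|I|$ for all $t$ and all intervals $I$.

**Assumption 5 (Tick grid).** For a known integer $K\geq1$, $V_t\in\{0,1/K,\dots,1\}$ for all $t$.

Both allow the valuations to be nonstationary and to react to past quotes.

**Theorem 3.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, TSC satisfies*
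$$\widehat R_T\le\begin{cases}C\sqrt{T\log(L/\delta)}&\text{under Assumption 4, with }K=\lceil L^2\rceil,\\ C\sqrt{T\log(K/\delta)}&\text{under Assumption 5.}\end{cases}$$
*The same bounds hold for $\mathbb E[\widehat R_T]$, in particular with $\delta=1/2$.*

## 5 Lower Bounds

In this section the learner may be randomized and sees $(V_t,M_t)$ after every round. The first bound uses a constant price, so it applies to every price model of Maran and Restelli.

**Theorem 4.** *Let $M_t=1$ for all $t$, and let $\delta\le1/11$. For every learner and each $R\in\{\widehat R_T,R_T\}$, there are i.i.d. valuations in $\{0,1/2\}$ such that*
$$\mathbb P\Big(R\ge c\min\big\{T,\sqrt{T\log(1/\delta)}\big\}\Big)\ge\delta.$$
*There are also such valuations for which $\mathbb E[\widehat R_T]\ge\mathbb E[R_T]\ge c\sqrt T$.*

**Theorem 5.** *For every learner and every $L\ge12$, some environment satisfying Assumptions 1 and 4 gives*
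$$\mathbb E[\widehat R_T]\ge c\min\{T,\sqrt{T\log L}\}.$$
*The same holds under Assumption 5, with $K\ge12$ in place of $L$.*

## 6 Related Work

Table 1 compares our bounds with the closest results. We follow Maran and Restelli (2026) in letting a trade occur when $V_t=A_t$. The other two papers break this tie the other way, which makes no difference for atomless valuations.

**Table 1.** Orders of regret. Valuations are i.i.d. in the first three columns. Entries without $\delta$ are in expectation.

| | Independent prices | Adversarial prices | Informed takers | Smoothed valuations |
|---|---|---|---|---|
| Bandit (Cesa-Bianchi et al.) | $T^{2/3}$ | – | $T$ | $T^{2/3}$ for fixed $L$ |
| Order book (Maran and Restelli) | $\sqrt{T\log\frac T\delta}$ | $T^{2/3}\log^{1/3}T$ | – | – |
| Order book (Vischi et al.) | $\sqrt T\log\frac T\delta$ | $\sqrt T\log\frac T\delta$ | – | – |
| Order book (this paper) | $\sqrt{T\log\frac1\delta}$ | $\sqrt{T\log\frac1\delta}$ | $\sqrt{T\log\frac1\delta}$ | $\sqrt{T\log\frac L\delta}$ |

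Running separate bid and ask learners and swapping crossed quotes is due to Cesa-Bianchi et al. (2025). Vischi et al. (2026) observed that two independent draws reveal the interval between them, and used importance weighting on that interval. We build on both ideas. In first-price auctions, where censoring is one-sided and the bidder knows its value beforehand, Han et al. (2020) obtained regret $O(\sqrt T\log^3T)$ for adversarial values.

Trees of experts that implement chaining appear in Gaillard and Gerchinovitz (2015) and, under one-sided feedback, in Cesa-Bianchi et al. (2017). Livni and Singla (2026) build a chain from sampled data under full feedback. Step 3 of TSC is the ML-Prod update of Gaillard et al. (2014). Variance bonuses go back to Exp3.P (Auer et al., 2002). Agarwal et al. (2017) and Lee et al. (2020) offset large variance by increasing learning rates, whereas our rates decrease.

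Learning with i.i.d. inputs and adversarial labels was introduced by Lazaric and Munos (2012). Assumption 4 is the adaptive smoothed adversary studied by Haghtalab et al. (2021). Theorem 4 uses standard random-walk and two-point arguments. Theorem 5 adapts the block binary search of Ben-David et al. (2009), with prices chosen to make the expected reward flat.

## 7 Conclusions

With i.i.d., smoothed or tick-valued valuations, order book feedback has the same minimax expected regret as full feedback, up to a universal constant. This remains true under adverse selection. For i.i.d. valuations, the order book then makes the difference between linear regret and $\Theta(\sqrt T)$.

**Future works.** TSC needs to know $T$, $\delta$ and which assumption the valuations satisfy. It would be useful to remove this knowledge, and to obtain small constants with logarithmic work per round.

## Appendix A. Proofs from Section 3

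We analyze TSC for general $K$. Call round $t$ *regular* if every current cell $I$, of any depth $k$, has $\nu_t(I)\le\epsilon_k$. This event is $\mathcal F_{t-1}$-measurable.

**Proposition 6.** *Under Assumptions 1 and 2, suppose that all rounds are regular with probability at least $1-\delta/(2T)$. Then $\widehat R_T\le C\sqrt{T\lambda}$ with probability at least $1-\delta$, and $\mathbb E[\widehat R_T]\le C\sqrt{T\lambda}$.*

We prove five lemmas first. They are stated for the bidder, and hold for the asker by reflection. Until Proposition 6 is proved, sums over $t$ run over the rounds after the warm-up in which the cell concerned exists. We drop the index $t$ when the round is fixed.

For $I$ of depth $k$ we have $0\le s_t(I)\le3\epsilon_k$. Also $\sum_{j\ge k}\epsilon_j=4\epsilon_k$, and all leaves under $I^\uparrow$ share their ancestors of depth less than $k$. Hence
$$0\le h_t\le84,\qquad|\Delta_Ih_t|\le84\epsilon_k.\tag{2}$$

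The leaves with $q_t(x)<\eta$ form the union of a prefix and a suffix, each of probability less than $\eta$. Moreover $S_t$ is a prefix or a suffix, so $q_t(x)\le\pi_t$ for $x\in S_t$. Hence
$$\tau_t^\eta[\circ]\le2\eta,\qquad|u_t|\le\mathbf 1_{S_t},\qquad\mathbf 1(\pi_t<\eta)\,\mathbf 1_{S_t}\le\tau_t^\eta.\tag{3}$$

Since $e^{-\Lambda_k}=(\delta/(10K))^{4(k+1)}$, we have
$$\sum_{k\ge0}D_k^2e^{-\Lambda_k}\le\delta/1000.\tag{4}$$

Let $\mathbb E'_t$ denote expectation given $(\mathcal F_{t-1},V_t,M_t,Y_t)$. Under it, $X_t\sim p_t$, while $g_t,g_t^0,u_t,S_t$ are fixed. Therefore
$$\mathbb E'_t\,\widehat g_t^{\,\eta}=g_t-\mathbf 1(\pi_t<\eta)\,u_t.\tag{5}$$

**Lemma 1 (Separating bid and ask).** *Let $g'_t$ be the asker's gain. Then $r_t(B_t,A_t)\ge g_t(X_t)+g'_t(Y_t)$. For every leaf $x$ and every $b\in x$,*
$$(M_t-b)\mathbf 1(V_t\le b)\le g_t(x)+\mathbf 1(V_t\in x)+|x|.$$

*Proof.* By reflection, $g'(y)=(y^+-M)\mathbf 1(V\ge y^+)$ for $y\ge X$, and $g'(y)=(y^--M)\mathbf 1(V>y^-)$ for $y<X$. If $X\le Y$, the first claim is an equality. If $X>Y$, then
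$$g(X)+g'(Y)=(M-A)\mathbf 1(V<A)+(B-M)\mathbf 1(V>B)=r_t(B,A)-(A-B),$$
as one checks in each of the cases $V\le B$, $B<V<A$ and $V\ge A$.

For the second claim, if $V\notin x$ the two indicators agree and $|b-c_t(x)|\le|x|$. If $V\in x$, both rewards lie in $[M-1,M]$. ∎

**Lemma 2 (Local estimates).** *Let $I$ have depth $k\ge1$, and write $\widehat g=\widehat g_t^{\,\eta_k}$, $\tau=\tau_t^{\eta_k}$. Then $|\Delta_Ig_t|\le1$ and $|\Delta_I\widehat g|\le2/\eta_k$. In a regular round,*
$$\mathbb E_t\Delta_I(g_t-\widehat g)\le3\epsilon_k(\tau[I]+\tau[I^\uparrow]),\qquad\mathbb E_t(\Delta_Ig_t)^2\le3\epsilon_k,\qquad\mathbb E_t(\Delta_I\widehat g)^2\le\frac{18\epsilon_k}{\max\{q_t(I),\eta_k\}}.$$

*Proof.* Let $\omega:=\max\{\mathbf 1(V\in I^\uparrow),|I^\uparrow|\}\le1$. In a regular round, $\mathbb E_t\omega\le2\epsilon_{k-1}\le3\epsilon_k$.

Up to a global sign, each of $g,g^0,u$ has the form $(M-c_t(x))\zeta(x)$ with $\zeta\in\{0,1\}$. Such a function takes values in $[M-1,M]$. If $V\notin I^\uparrow$, then $\zeta$ is constant on the leaves of $I^\uparrow$, so the function varies there by at most $|I^\uparrow|$. Thus
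$$|\Delta_Ig|,\ |\Delta_Ig^0|,\ |\Delta_Iu|\le\omega.$$
This gives the two deterministic bounds and the bound on $\mathbb E_t(\Delta_Ig)^2$.

Next,
$$|\Delta_Iu|\le\omega\big(\mathbf 1_S[I]+\mathbf 1_S[I^\uparrow]\big).\tag{6}$$
If $V\in I^\uparrow$, this follows from $|u|\le\mathbf 1_S$. Otherwise, either no leaf of $I^\uparrow$ is in $S$ and the left side is $0$, or all are and the right side is $2\omega$. Combining (5), (6) and (3) gives the bias bound.

We claim that $\mathbf 1_S[I']\le\pi/q(I')$ for every cell $I'$. Suppose $S$ is a prefix, the other case being symmetric. Let $\ell$ be the probability of the leaves to the left of $I'$, and $m$ that of the leaves of $S$ inside $I'$. There is nothing to prove if $m=0$. Otherwise $\pi\ge\ell+m$, and
$$\frac m{p(I')}\le\frac{\ell+m}{\ell+p(I')}\le\frac\pi{q(I')}.$$

Since $q(I^\uparrow)\ge q(I)$, (6) yields $|\Delta_Iu|\le2\omega\pi/q(I)$. Therefore
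$$\mathbb E'_t(\Delta_I\widehat g)^2\le2\omega^2+\frac{2(\Delta_Iu)^2\mathbf 1(\pi\ge\eta_k)}\pi\le2\omega+2\omega\min\Big\{\frac1{\eta_k},\frac2{q(I)}\Big\}\le\frac{6\omega}{\max\{q(I),\eta_k\}}.$$
Taking $\mathbb E_t$ completes the proof. ∎

Cells are random, so we index them by their position in the tree. There are at most $D_k$ positions at depth $k$, and each is filled at most once. A process attached to a position stays constant while the position is empty.

**Lemma 3 (Regret of a cell).** *For each position $I$, of depth $k$, there is a variable $Z_I\ge0$ with $\mathbb P(Z_I>z)\le4e^{-z}$ such that, if all rounds are regular,*
$$\sum_{t:\,I\text{ is a leaf}}\big(\mathbf 1(V_t\in I)+|I|\big)+\mathbf 1(k\ge1)\sum_t\Delta_I(g_t+h_t)\le7\sum_ts_t(I)+\frac{3\Lambda_k+3D_k(Z_I-\Lambda_k)_+}{\kappa\eta_k}.$$

*Proof.* We construct at most four nonnegative supermartingales starting at $1$, each held constant in irregular rounds. Let $Z_I$ be the logarithm of the largest value that any of them attains. The tail bound then follows from Ville's inequality. Let $\underline\alpha\le1$ be the smallest rate that $I$ uses.

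*Step 1: comparison with the parent, for $k\ge1$.* Put $\alpha=\alpha_t(I)$ and
$$y_t:=\kappa\alpha\Delta_I(g_t+h_t),\qquad z_t:=\kappa\alpha\Delta_I(\widehat g_t^{\,\eta_k}+h_t).$$
By Lemma 2 and (2), $|y_t|,|z_t|\le86\kappa\le1/2$ in every round. In particular, weights stay positive.

For any $f$, the sum of $\alpha_t(I')W_t(I')\Delta_{I'}f$ over the children $I'$ of $I^\uparrow$ is zero. So step 3 of TSC preserves their total weight. This total starts at no more than $3$, and each of at most three resets adds at most $1$. Hence no weight ever exceeds $6$.

For $|y|,|z|\le1/2$,
$$\frac{e^y}{1+z}\le\frac{1+y+y^2}{1+z}=1+y-z+\frac{y^2-yz+z^2}{1+z}\le1+y-z+3(y^2+z^2).$$
In a regular round, Lemma 2 and (2) give
$$3\,\mathbb E_t(y_t^2+z_t^2)\le3(6+36+4\cdot84^2)\kappa^2\alpha\,\sigma_t(I)\le\kappa\alpha\,\sigma_t(I).$$
Together with the bias bound, this gives $\mathbb E_t[e^{y_t}/(1+z_t)]\le e^{3\kappa\alpha s_t(I)}$.

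The product of $e^{y_t-3\kappa\alpha s_t(I)}/(1+z_t)$ over the fast rounds of $I$ is thus a supermartingale. So is the product over its slow rounds. In each of the two phases the weight starts at $1$, so $\prod(1+z_t)\le6<e^2$. Taking logarithms, dividing by $\kappa\alpha$ and adding the two phases,
$$\sum_t\Delta_I(g_t+h_t)\le3\sum_ts_t(I)+\frac{2(Z_I+2)}{\kappa\underline\alpha}.\tag{7}$$

*Step 2: time spent as a leaf.* Let $\mathcal L$ be the set of rounds after the warm-up in which $I$ is a leaf. We may assume it is nonempty. Then $\Lambda_k\ge\log T$, so $\epsilon_kN_k\le17\Lambda_k$.

In a round of $\mathcal L$, the leaf is covered if $X_t\le I\le Y_t$ or $Y_t\le I\le X_t$. Whatever $Y_t$ is, this has probability at least $q_t(I)$.

A Bernoulli variable $\beta$ of mean $\theta$ satisfies $\mathbb Ee^\beta\le e^{2\theta}$ and $\mathbb Ee^{-\beta}\le e^{-\theta/2}$. So the exponentials of the partial sums over $\mathcal L$ of
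$$\mathbf 1(V_t\in I)-2\epsilon_k\qquad\text{and}\qquad q_t(I)/2-\mathbf 1(I\text{ is covered})$$
are supermartingales. A leaf is covered at most $N_k$ times, so
$$\sum_{t\in\mathcal L}\mathbf 1(V_t\in I)\le2\epsilon_k|\mathcal L|+Z_I,\qquad\sum_{t\in\mathcal L}q_t(I)\le2(N_k+Z_I).$$

For $t\in\mathcal L$ we also have
$$\epsilon_k\le s_t(I)+\frac{\epsilon_kq_t(I)}{2\alpha_t(I)}.$$
Indeed, if $q_t(I)<\eta_k$ then $\tau_t^{\eta_k}[I]=1$. Otherwise use $2\le\alpha/q+q/\alpha$. Since $|I|\le\epsilon_k$, we obtain
$$\sum_{t\in\mathcal L}\big(\mathbf 1(V_t\in I)+|I|\big)\le3\epsilon_k|\mathcal L|+Z_I\le3\sum_ts_t(I)+\frac{51\Lambda_k+4Z_I}{\underline\alpha}.\tag{8}$$

*Step 3: paying for the slow rate.* As $\Lambda_k\ge8$, the right sides of (7) and (8) sum to at most
$$6\sum_ts_t(I)+\frac{3\max\{\Lambda_k,Z_I\}}{\kappa\underline\alpha}\le6\sum_ts_t(I)+\frac{3\Lambda_k}{\kappa\underline\alpha}+\frac{3D_k(Z_I-\Lambda_k)_+}{\kappa\eta_k}.$$
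If $I$ never uses the slow rate, then $\underline\alpha=\eta_k$ and we are done. Otherwise the middle term equals $H_k$, which is at most $\sum_ts_t(I)$ by the switching rule. ∎

**Lemma 4 (Regret at the root).** *There is a variable $Z_\circ\ge0$ with $\mathbb P(Z_\circ>z)\le2e^{-z}$ such that every cell $I$ of depth $0$ satisfies*
$$\sum_t\Delta_I(g_t+h_t)\le5\eta_*T+\frac{2\log K+2Z_\circ}{\kappa\eta_*}.$$

*Proof.* Put $f_t:=\widehat g_t^{\,\eta_*}+\tau_t^{\eta_*}+h_t$ and $z_t(I):=\kappa\eta_*\Delta_If_t$. Since $|f_t|\le87/\eta_*$, we have $|z_t(I)|\le1/2$.

By (3) and (5), $0\le\mathbb E'_tf_t-(g_t+h_t)\le2\tau_t^{\eta_*}$. Hence
$$\mathbb E'_t\Delta_If_t\ge\Delta_I(g_t+h_t)-4\eta_*.$$
The update multiplies $1/W_t(I)$ by $1-z_t(I)$. With $I$ ranging over depth $0$, it follows that
$$\Phi_n:=\frac1K\sum_I\frac{\exp\big(\kappa\eta_*\sum_{t\le n}(\Delta_I(g_t+h_t)-4\eta_*)\big)}{W_{n+1}(I)}$$
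is a supermartingale starting at $1$.

Next, $\sum_Ip_t(I)z_t(I)=0$, and $1/(1-z)\le1+z+2z^2$ for $|z|\le 1/2$. So the total weight at depth $0$ is multiplied by at most $1+2\sum_Ip_t(I)z_t(I)^2$. By Jensen's inequality, (2) and (3),
$$\sum_Ip_t(I)(\Delta_If_t)^2\le\sum_xp_t(x)f_t(x)^2\le2\cdot86^2+\frac{2\,\mathbf 1(X_t\in S_t)}{\pi_t}.$$
The conditional mean of the right side is at most $2\cdot86^2+2\le1/(2\kappa)$. Therefore
$$\Psi_n:=\frac{e^{-\kappa\eta_*^2n}}K\sum_IW_{n+1}(I)$$
is also a supermartingale starting at $1$.

Let $Z_\circ:=\log\max\{1,\Phi_T,\Psi_T\}$. Markov's inequality gives its tail bound. The definition of $\Psi_T$ gives $\log W_{T+1}(I)\le\log K+Z_\circ+\kappa\eta_*^2T$. Inserting this in $\Phi_T\le e^{Z_\circ}$ proves the claim. ∎

**Lemma 5 (Cost of the bonus).** *For every $k$,*
$$\sum_t\sum_{I\text{ of depth }k}p_t(I)s_t(I)\le(7+4\log D_k)\,\eta_k\epsilon_kT+\frac{4\Lambda_k}{\kappa\eta_k}.$$

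*Proof.* Both $\sum_Ip_t(I)\tau_t^{\eta_k}[I]$ and $\sum_Ip_t(I)\tau_t^{\eta_k}[I^\uparrow]$ are at most $\tau_t^{\eta_k}[\circ]\le2\eta_k$. These terms contribute at most $4\eta_k\epsilon_kT$.

To bound the sum of $p_t(I)\sigma_t(I)$, we use $p_t(I)\le q_t(I)$ and split the pairs $(t,I)$ into three groups. Let $\theta:=D_k^{-2}$.

*Slow cells.* Each term is at most $\epsilon_k\eta_k/D_k$, for a total of at most $\eta_k\epsilon_kT$.

*Fast cells with $q_t(I)<\theta$.* The values $\sigma_t(I)$ sum to at most $H_k+1$ while $I$ is fast. The total is therefore at most $D_k\theta(H_k+1)\le4\Lambda_k/(\kappa\eta_k)$.

*Fast cells with $q_t(I)\ge\theta$.* Fix $t$ and list these cells from left to right as $I_1,I_2,\dots$. Let $P_i\ge\theta$ be the probability of the leaves in or to the left of $I_i$. For $i\ge2$,
$$\frac{p_t(I_i)}{P_i}\le\frac{P_i-P_{i-1}}{P_i}\le\log\frac{P_i}{P_{i-1}}.$$
So $\sum_ip_t(I_i)/P_i\le1+\log(1/\theta)$. The same holds from the right, hence $\sum_ip_t(I_i)/q_t(I_i)\le2+4\log D_k$. This group contributes at most $(2+4\log D_k)\eta_k\epsilon_kT$. ∎

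**Proof of Proposition 6.** *Warm-up.* All leaves are covered in every warm-up round, so they share the same depth. If $\Lambda_k<\log T$, then $1/\epsilon_k\le e^{\Lambda_k/4}\le T^{1/4}$ and $N_k\le17\log T/\epsilon_k$. Summing a geometric series, the warm-up lasts at most $68T^{1/4}\log T\le C\sqrt T$ rounds. Each costs at most $2$.

*Parameters.* Only depths with $k=0$ or $N_{k-1}\le T$ can occur, and sums over $k$ are restricted to these. For such $k\ge1$,
$$\Lambda_k/\epsilon_k\le\tfrac83\Lambda_{k-1}/\epsilon_{k-1}\le T.$$
Put $a_k:=\sqrt{T\lambda(k+1)(3/4)^k}$. Using the last display for $k\ge1$, and $\lambda\le T$ for $k=0$, we get
$$\Lambda_k/\eta_k\le a_k,\qquad\eta_k\epsilon_kT\le K^{-1/4}a_k,\qquad\sum_k(k+1)a_k\le C\sqrt{T\lambda}.\tag{9}$$
Since $K^{-1/4}\log D_k\le2(k+1)$, Lemma 5 gives
$$\sum_th_t[\circ]=7\sum_t\sum_Ip_t(I)s_t(I)\le C\sqrt{T\lambda}.\tag{10}$$

*Chaining.* Suppose all rounds are regular. The function $b\mapsto\sum_t(M_t-b)\mathbf 1(V_t\le b)$ is right-continuous, and its value at $1$ is at most its value at $0$. In its supremum we may therefore exclude the finitely many endpoints of cells.

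Fix any other $b$, and let $x_t$ be the leaf containing it in round $t$. At most one cell of each depth contains $b$. Telescoping $g_t+h_t$ from the root to $x_t$ gives
$$g_t(x_t)-g_t[\circ]=\sum_{I\ni b}\big(\Delta_I(g_t+h_t)-7s_t(I)\big)+h_t[\circ].$$
We sum over $t$ and add the approximation error of Lemma 1. We then apply Lemma 3 to each cell containing $b$, and Lemma 4 to the one of depth $0$. The terms $7\sum_ts_t(I)$ cancel. By (9) and (10),
$$\sup_b\sum_t\big((M_t-b)\mathbf 1(V_t\le b)-g_t(X_t)\big)\le C\sqrt{T\lambda}+\frac{2Z_\circ}{\kappa\eta_*}+\Xi+\Gamma,\tag{11}$$
where
$$\Xi:=\sum_k\sum_{I\text{ of depth }k}\frac{3D_k(Z_I-\Lambda_k)_+}{\kappa\eta_k},\qquad\Gamma:=\sum_t\big(g_t[\circ]-g_t(X_t)\big).$$
By Lemma 1, $\widehat R_T$ is at most the warm-up cost, plus (11), plus the analogous bound for the asker.

*High probability.* The sum $\Gamma$ is a martingale with increments in $[-1,1]$. By Azuma's inequality and Lemmas 3 and 4,
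$$\mathbb P(\Gamma>\sqrt{2T\lambda})\le e^{-\lambda},\qquad\mathbb P(Z_\circ>\lambda)\le2e^{-\lambda},\qquad\mathbb P(\Xi>0)\le4\sum_kD_ke^{-\Lambda_k}.$$
By (4), these probabilities for both subroutines, together with that of an irregular round, sum to less than $\delta$. Outside these events, (11) is at most $C\sqrt{T\lambda}$.

*Expectation.* We have $\mathbb EZ_\circ\le2$ and $\mathbb E|\Gamma|\le\sqrt T$. Also $\mathbb E(Z_I-\Lambda_k)_+\le4e^{-\Lambda_k}$ and $1/\eta_k\le\sqrt T$, so (4) gives $\mathbb E\,\Xi\le C\sqrt T$. The event that some round is irregular contributes at most $2T\cdot\delta/(2T)\le1$. ∎

**Proof of Theorem 1.** For $K=1$ we have $\lambda\le C\log(1/\delta)$, so it suffices to verify the hypothesis of Proposition 6. The only cell of depth $0$ has mass at most $\epsilon_0=1$.

Consider a newly created cell $I=(\ell,r)$ of depth $k$ with $\nu(I)\le\epsilon_k$. We bound the probability that it is later split and has a child of mass above $\epsilon_{k+1}$. We may assume $\nu(I)>\epsilon_{k+1}$. Let $w:=\inf\{v:\nu((\ell,v])>\epsilon_{k+1}\}$. Then $w\in I$, and
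$$\nu((\ell,w))\le\tfrac34\epsilon_k\le\nu((\ell,w]),\qquad\nu((w,r))\le\tfrac14\epsilon_k.$$
The variable $\xi_t:=\mathbf 1(w<V_t<r)-\mathbf 1(\ell<V_t\le w)$ therefore satisfies
$$\mathbb E_t2^{\xi_t}\le1+\tfrac14\epsilon_k-\tfrac38\epsilon_k\le e^{-\epsilon_k/8}.$$
Given the past, whether $I$ is covered is independent of $V_t$. So the product of $2^{\xi_t}e^{\epsilon_k/8}$ over the rounds in which $I$ is a covered leaf is a supermartingale. The probability that $I$ is split with $\sum\xi_t\ge0$ over these rounds is thus at most
$$e^{-N_k\epsilon_k/8}\le e^{-\Lambda_k}/T.$$

If $I$ is split with $\sum\xi_t<0$, then it has recorded some valuations, and more than half of them are at most $w$. The median cut is then at most $w$, so the part of $I$ to its left has mass at most $\epsilon_{k+1}$. The symmetric argument bounds the part to its right. Every child lies in one of these two parts.

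By a union bound over positions and (4), some round is irregular with probability at most $2\sum_kD_ke^{-\Lambda_k}/T\le\delta/(2T)$. ∎

**Proof of Corollary 2.** Here $V_t$ is independent of $(\mathcal F_{t-1},M_t,B_t,A_t)$. For either choice $m_t=M_t$ or $m_t=1$, let
$$U(m):=\sup_{b\in\mathbb R}\Big|\sum_{t=1}^Tm_t\big(F(b)-\mathbf 1(V_t\le b)\big)\Big|.$$
Uniformly in $(b,a)$, the bid part of $\sum_t(J_t-r_t)(b,a)$ is at most $U(M)+U(1)$. Taking left limits gives the same bound for the ask part. Hence
$$R_T\le\widehat R_T+2U(M)+2U(1)+\sum_{t=1}^T(r_t-J_t)(B_t,A_t).$$
The last sum is a martingale with increments in $[-2,2]$. By Theorem 1 and the inequalities of Azuma and Markov, it suffices to show that $\mathbb E\exp(U(m)^2/T)\le3$.

Using auxiliary randomness, let $\widetilde V_t$ equal $V_t$ with probability $m_t$, and a fresh draw from $F$ otherwise. This choice is independent of $V_t$, so the $\widetilde V_t$ are i.i.d. with c.d.f. $F$. Moreover,
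$$\mathbb E\big[F(b)-\mathbf 1(\widetilde V_t\le b)\mid\mathcal F_T\big]=m_t\big(F(b)-\mathbf 1(V_t\le b)\big).$$
Thus $U(m)\le\mathbb E[\widetilde U\mid\mathcal F_T]$, where $\widetilde U:=\sup_b|\sum_t(F(b)-\mathbf 1(\widetilde V_t\le b))|$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\widetilde U>z\sqrt T)\le2e^{-2z^2}$. With Jensen's inequality,
$$\mathbb Ee^{U(m)^2/T}\le\mathbb Ee^{\widetilde U^2/T}\le1+\int_1^\infty2y^{-2}\,dy=3.\qquad∎$$

## Appendix B. Proofs from Section 4

**Proof of Theorem 3.** A cell $I$ of depth $k$ has length at most $2^{-k}/K$. Under Assumption 4 with $K=\lceil L^2\rceil$,
$$\nu_t(I)\le L2^{-k}/K\le K^{-1/2}2^{-k}\le\epsilon_k.$$
Under Assumption 5, no cell contains a grid point, so $\nu_t(I)=0$.

In both cases every round is regular, and Proposition 6 applies. Finally, $\lambda\le C\log(L/\delta)$ in the first case and $\lambda\le C\log(K/\delta)$ in the second. ∎

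## Appendix C. Proofs from Section 5

A sum $\Sigma_m$ of $m$ independent fair signs has $\mathbb E\Sigma_m^2=m$ and $\mathbb E\Sigma_m^4\le3m^2$. The Paley–Zygmund inequality and symmetry give
$$\mathbb P(\Sigma_m\ge\sqrt m/2)\ge3/32>1/11.\tag{12}$$
For any integer $1\le n\le T$, the rounds can be divided into $n$ consecutive blocks, each of length at least $T/(2n)$.

**Proof of Theorem 4.** Let $\theta:=\mathbb P(V_t=0)$. A pair with $b<1/2$ earns at most $\mathbf 1(V_t=0)$, with equality for $(0,1)$. A pair with $b\ge1/2$ earns at most $1/2$, with equality for $(1/2,1)$.

*Realized regret.* Take $\theta=1/2$. Comparing the learner with the average of these two pairs gives
$$\widehat R_T\ge\frac14\sum_t\big(2\cdot\mathbf 1(V_t=0)-1\big)\big(2\cdot\mathbf 1(B_t\ge1/2)-1\big).$$
Each summand is a fair sign given the past, so the summands are independent. Apply (12) to each of $n:=\min\{T,\lfloor\log_{11}(1/\delta)\rfloor\}$ blocks. With probability at least $11^{-n}\ge\delta$, we get $\widehat R_T\ge\frac14\sqrt{nT/8}$.

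*The regret $R_T$.* Let $\mathbb P_\pm$ correspond to $\theta=1/2\pm\gamma$, where
$$\gamma:=\tfrac14\min\big\{1,\sqrt{\log(1/(4\delta))/T}\big\}.$$
Let $E$ be the event that $B_t\ge1/2$ in at least half of the rounds. Then $R_T\ge\gamma T/2$ on $E$ under $\mathbb P_+$, and on $E^c$ under $\mathbb P_-$. Also,
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)=2\gamma T\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2T.$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}\ge2\delta.$$
So one of the two laws proves the claim.

Finally, $R_T\ge0$ for a constant price, so the case $\delta=1/11$ gives $\mathbb E R_T\ge c\sqrt T$. Moving the supremum inside the expectation gives $\mathbb E\widehat R_T\ge\mathbb ER_T$. ∎

**Proof of Theorem 5.** In the smoothed case, let
$$n:=\min\{T,\lfloor\log_3(L/4)\rfloor\},\qquad G:=[1/4,1/2],\qquad w:=1/4.$$
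In the grid case, define $n$ with $K$ in place of $L$, let $G$ consist of $3^n$ consecutive grid points in $[1/4,1/2]$, and let $w:=3^n/K\le1/4$.

Let $\mu$ be uniform on $G$. In both cases, every law $\nu$ on $G$ and every $b\in G$ satisfy
$$\int(b-v)_+\,\nu(dv)=w\int_{[0,b]}\nu([0,v))\,\mu(dv).\tag{13}$$
This is immediate for point masses, and extends by linearity.

*The environment.* Divide the rounds into $n$ blocks and set $G_1:=G$. In block $i$, split $G_i$ into left, middle and right thirds of equal $\mu$-mass. Let $\mu_i$ be uniform on the middle third, and put $\rho_i:=(\mu+\mu_i)/2$. In each round of the block, draw a fair sign $\xi_t$ and toss an independent fair coin.

- On heads, draw $V_t\sim\mu$ and set $M_t=V_t+2w\rho_i([0,V_t))$.
- On tails, draw $V_t\sim\mu_i$ and set $M_t=V_t+\xi_t/4$.

Let $G_{i+1}$ be the right third of $G_i$ if the signs in block $i$ have positive sum, and the left third otherwise.

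All prices lie in $[0,1]$, and $\nu_t=\rho_i$ in block $i$. In the smoothed case, $\rho_i$ has density at most $2+2\cdot3^n\le L$. The environment is therefore admissible.

*The learner's reward.* By (13), for $b\in G$ and $t$ in block $i$,
$$\mathbb E\big[(M_t-b)\mathbf 1(V_t\le b)\mid\mathcal F_{t-1},\xi_t\big]=\tfrac18\xi_t\,\mu_i([0,b]).\tag{14}$$
So every bid in $G$ has mean reward zero given the past. Any other bid either never trades or is dominated by the largest point of $G$ below it. Every ask has nonpositive mean reward, since $\mathbb E[M_t\mid\mathcal F_{t-1},V_t]\ge V_t$. The learner thus earns at most $0$ in expectation.

*The comparator's reward.* Let $b^\star$ be the midpoint of $G_{n+1}$, which is its only point in the grid case. Then $\mu_i([0,b^\star])$ equals $1$ if the signs in block $i$ have positive sum, and $0$ otherwise.

The point $b^\star$ and the sets $G_i$ depend only on the signs, and (14) also holds when we condition on all the signs instead. The ask $1$ never trades. By (12),
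$$\mathbb E\widehat R_T\ge\mathbb E\sum_tr_t(b^\star,1)=\frac18\sum_{i=1}^n\mathbb E\Big(\sum_{t\in\text{block }i}\xi_t\Big)_+\ge\frac n8\cdot\frac1{22}\sqrt{\frac T{2n}}\ge c\sqrt{nT}.$$
Since $n\ge c\min\{T,\log L\}$, respectively $n\ge c\min\{T,\log K\}$, the theorem follows. ∎
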